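# Online Decentralized Frank-Wolfe under a Łojasiewicz Condition: From the convergence gap to optimal regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online algorithms for non-convex losses usually come with a guarantee on gradients, whereas their users care about the loss. We determine the optimal dimension-free regret when the average of the losses seen so far satisfies a Łojasiewicz inequality with exponent $\alpha\in(1,2)$. The individual losses only need to be smooth. A decentralized Frank-Wolfe algorithm with stochastic gradients has average regret $O(T^{-(2-2/\alpha)})$, and we prove a matching lower bound. Non-convexity does not affect the rate when $\alpha\ge 4/3$, and slows it polynomially when $\alpha<4/3$. Algorithms that never revisit past data have constant average regret for every $\alpha$.

## 1 Introduction

Networks of small devices increasingly train non-convex models on their own data streams, with no central server. Mitra, Thang, Nguyen, Trystram and Youssef [1] designed Frank-Wolfe algorithms for this task and applied them to temperature forecasting in a building. Their guarantee concerns a first-order quantity, the convergence gap. They present it as the non-convex analogue of regret, and they read the decay of the loss in their experiments as a consequence of the decay of the gap.

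The underlying question is whether an online network can do as well as a model trained offline on all the data. Offline, the standard passage from stationarity to loss is a Łojasiewicz inequality [2, 3]. We assume this inequality for the data collected so far, and find the regret that it allows online.

**Problem setting.** There are $n$ agents on a connected graph, and a compact convex set $\mathcal K\subset\mathbb R^d$ of diameter $D$. At step $t$, agent $i$ picks $x_i^t\in\mathcal K$ and then gains access to a private loss $f_i^t$. The losses are fixed in advance. Their gradients are bounded by $G$ and are $\beta$-Lipschitz, and we scale them so that $GD+\beta D^2\le1$. As in [1], neighbors may exchange several messages per step. Write
$$F^t=\frac1n\sum_{i=1}^n f_i^t,\qquad S^t=\sum_{r=1}^tF^r,\qquad \bar F^t=\frac{S^t}{t}.$$
The convergence gap of [1] is $\max_{o\in\mathcal K}\frac1T\sum_t\langle\nabla F^t(x_i^t),x_i^t-o\rangle$. We study the *regret*
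$$\mathcal R_i(T)=\mathbb E\Big[\frac1T\sum_{t=1}^TF^t(x_i^t)\Big]-\min_{\mathcal K}\bar F^T .$$

Let $\mathcal G(f,x)=\max_{o\in\mathcal K}\langle\nabla f(x),x-o\rangle$ be the Frank-Wolfe gap. For $1<\alpha\le2$ and $\kappa\ge1$, the class $\mathcal L(\alpha,\kappa)$ consists of the loss sequences as above that satisfy
$$\bar F^t(x)-\min_{\mathcal K}\bar F^t\le\kappa\,\mathcal G(\bar F^t,x)^\alpha\qquad\text{for all }t\le T,\ x\in\mathcal K. \tag{Ł}$$
Away from the boundary of $\mathcal K$, the gap is comparable to the gradient norm. There, (Ł) is the usual Łojasiewicz inequality, and $\alpha=2$ is the Polyak–Łojasiewicz (PL) condition. Only the running averages over the whole network are constrained. Local losses and single rounds may have spurious minima, and minimizers need not be unique. Since $\mathcal G(\bar F^t,x)\le1$, the class grows as $\alpha$ decreases.

### 1.1 Our contribution

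For a sufficiently large constant $\kappa$, the optimal dimension-free regret has the following order.

| | $1<\alpha<4/3$ | $4/3\le\alpha<2$ | $\alpha=2$ |
|---|---|---|---|
| Non-convex losses | $T^{-(2-2/\alpha)}$ | $T^{-(2-2/\alpha)}$ | $(\log T)/T$ |
| Convex losses | $T^{-1/2}$ | $T^{-(2-2/\alpha)}$ | $(\log T)/T$ |
| Non-convex losses, past data not revisited | $1$ | $1$ | $1$ |

Theorem 1 attains the first row with a decentralized algorithm that uses stochastic gradients and can be made projection-free. For $\alpha>4/3$ its regret is below the usual $T^{-1/2}$, although the losses are adversarial and non-convex.

Theorems 2 and 3 show that, for $\alpha<2$, its dependence on both $T$ and $\kappa$ is optimal. Theorem 3 covers $\alpha\le4/3$ and is the main technical step. It needs a non-convex construction, because online gradient descent gives $O(T^{-1/2})$ on convex losses [4].

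Theorem 4 gives the last row. It applies to the algorithms of [1], and shows that a vanishing convergence gap does not imply vanishing regret, even under the PL condition.

### 1.2 Related Work

**First-order online guarantees.** The algorithms of [1] combine Meta Frank-Wolfe [5] with decentralized Frank-Wolfe [6]. Other work controls the stationarity of running or sliding averages [7, 8], or the gain from local deviations [9]. These guarantees do not compare the learner's loss with the offline optimum.

**Regret for non-convex losses.** Dimension-dependent regret bounds are available given a global optimizer for linearly perturbed losses [10, 11], and they can adapt to strong convexity [12]. First-order methods succeed when each loss is convex after a suitable common reparameterization [13, 14]. Offline optimization and online learning are separated in [15] for experts, and in [16] for a relaxation of convexity.

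**Łojasiewicz conditions.** For i.i.d. data, variance reduction gives error $O(T^{-\alpha/2})$ [17]. Our lower bounds show that adversarial data are polynomially harder for every $\alpha\in(1,2)$. The closest online argument we know is the stability analysis of follow-the-leader under curvature [18, 19]. Under (Ł) with $\alpha<2$ it yields $O(T^{-(\alpha-1)})$. We improve this exponent by the factor $2/\alpha$.

**Borrowed techniques.** We use the be-the-leader decomposition [20], the separate learning of a direction and a length [21], and the short-step analysis of Frank-Wolfe [22]. The lower bounds hide random directions from the learner as in [23], and use a dyadic schedule similar to that of [24].

## 2 Anchored Conditional Gradient Algorithm

### 2.1 Preliminaries and Notations

Let $S^t_*=\min_{\mathcal K}S^t$ and
$$\omega_t=\kappa^{-2/\alpha}\,t^{2-2/\alpha}.$$
The sequence $\omega_t$ is non-decreasing, while $\omega_t/t$ is non-increasing and at most $1$. Multiplying (Ł) by $t$ gives
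$$S^t(x)-S^t_*\le\kappa t^{1-\alpha}\mathcal G(S^t,x)^\alpha=\Big(\frac{\mathcal G(S^t,x)^2}{\omega_t}\Big)^{\alpha/2}\le1+\frac{\mathcal G(S^t,x)^2}{\omega_t}. \tag{1}$$
We write $\operatorname{clip}$ for the projection onto $[0,1]$.

*Gradients.* Each agent keeps its own data. It can draw independent unbiased estimates $\widetilde\nabla f_i^r(x)$, of norm at most $G$, for any loss it has received. The agents share a point $x_0\in\mathcal K$ and a random seed.

*Communication.* Let $W$ be the symmetric doubly stochastic gossip matrix of [1], and let $\rho=\|W-\frac1n\mathbf 1\mathbf 1^\top\|<1$. The operation $\mathrm{Avg}_s$ performs $\lceil\ln(\sqrt n\,\kappa s)/(1-\rho)\rceil$ gossip rounds. Its matrix $P$ is doubly stochastic, and by Cauchy–Schwarz,
$$\sum_j|P_{ij}-1/n|\le\zeta_s:=\frac1{\kappa s}.$$
Inputs of norm at most $G$ therefore give outputs of norm at most $G$, within $\zeta_sG$ of their mean. Inputs in $\mathcal K$ give outputs in $\mathcal K$, within $\zeta_sD$ of their mean. The mean is preserved.

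*Online linear oracles.* We use an online linear optimization oracle with horizon $w$. On any fixed sequence of at most $w$ vectors of norm at most $G$, its expected total regret must be at most $\Lambda GD\sqrt w$. Online gradient descent has $\Lambda=1$ [4]. Follow-the-perturbed-leader uses one linear minimization per step and has $\Lambda$ polynomial in $d$ [20]. With $w$ linear minimizations per step, one can take $\Lambda=5$ [25, Corollary 4.13].

### 2.2 Computing an Anchor

An *anchor* is a nearly stationary point of the cumulative loss. The agents compute it by decentralized Frank-Wolfe.

> **Algorithm 1: Anchor($s$)**
>
> Set $L=\lceil12(s/\omega_s)\ln(es)\rceil$, $b=\lceil s^2/(n\omega_s)\rceil$ and $y_{i,0}=x_0$.
>
> For $\ell=0,\dots,2L-1$, every agent $i$ does the following.
> 1. Average $b$ independent estimates $\widetilde\nabla f_i^r(y_{i,\ell})$, each with $r$ uniform in $\{1,\dots,s\}$. Apply $\mathrm{Avg}_s$ to obtain $g_{i,\ell}$.
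> 2. Compute $v_{i,\ell}\in\arg\min_{v\in\mathcal K}\langle g_{i,\ell},v\rangle$ and $\theta_{i,\ell}=\langle g_{i,\ell},y_{i,\ell}-v_{i,\ell}\rangle\in[0,1]$.
> 3. Apply $\mathrm{Avg}_s$ to $y_{i,\ell}+\theta_{i,\ell}(v_{i,\ell}-y_{i,\ell})$ to obtain $y_{i,\ell+1}$.
>
> Return $c_i=y_{i,\ell}$ for a common uniform $\ell\in\{L,\dots,2L-1\}$.

### 2.3 The Online Algorithm

Time is divided into windows. Within a window, each agent plays one Frank-Wolfe step from the anchor, and learns the direction and length of that step online.

> **Algorithm 2: Anchored online decentralized Frank-Wolfe**
>
> Play $x_0$ at step $1$ and set $s=1$. Repeat until step $T$:
> 1. Compute $(c_i)_i=\mathrm{Anchor}(s)$ and set $w=\lceil\omega_s/32\rceil$. Every agent starts a new oracle with horizon $w$.
> 2. For $t=s+1,\dots,s+w$, every agent $i$ does the following.
>    - Get $v_i^t$ from the oracle and set $\eta_i^t=\operatorname{clip}\big(-\sum_{s<r<t}a_i^r\,/\,(w+t-s)\big)$.
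>    - Play $x_i^t=c_i+\eta_i^t(v_i^t-c_i)$.
>    - Apply $\mathrm{Avg}_s$ to $\widetilde\nabla f_i^t(c_i)$ to obtain $g_i^t$.
>    - Give $\langle g_i^t,\cdot\rangle$ to the oracle and set $a_i^t=\langle g_i^t,v_i^t-c_i\rangle$.
> 3. Set $s\leftarrow s+w$.

To see why this works, let $\gamma$ be the Frank-Wolfe gap of the window's total loss at the anchor. By (1), the anchor falls behind the offline optimum by $O(1+\gamma^2/\omega_s)$ during the window. The online step gains $\Omega(\gamma^2/w)-O(1)$ over the anchor. The window length makes the gain cancel the quadratic term, so each window costs a constant.

**Theorem 1.** *There is an absolute constant $C$ such that, for every sequence in $\mathcal L(\alpha,\kappa)$ and every agent $i$, Algorithm 2 satisfies*
$$\mathcal R_i(T)\le C(1+\Lambda^2)\,\frac{\kappa^{2/\alpha}}{T}\sum_{t=1}^Tt^{2/\alpha-2}.$$
*For constant $\Lambda$, this is $O(\kappa^{2/\alpha}T^{-(2-2/\alpha)})$ for fixed $\alpha<2$, and $O(\kappa\log T/T)$ for $\alpha=2$.*

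The proof is in Appendix A. Around time $s$, the anchors cost an amortized $O(\kappa^{4/\alpha}s^{4/\alpha-3}\log s)$ Frank-Wolfe iterations per step. For $\alpha>4/3$ this tends to zero, and the amortized communication is $O(\log(n\kappa s)/(1-\rho))$ gossip rounds per step.

## 3 Lower Bounds

All agents receive the same loss $f^t$ in this section, so it is enough to consider one centralized learner, which may be randomized. A *query* returns the value and gradient, at a point of $\mathcal K$, of a loss already received. Computation and memory are unrestricted.

### 3.1 Effect of the Exponent

For $\alpha>4/3$, convex losses already match Theorem 1 when $T$ is large.

**Theorem 2.** *There are absolute constants $\kappa_0,c>0$ with the following property. Let $1<\alpha<2$, $\kappa\ge\kappa_0$ and $T\ge1$. On a ball in $\mathbb R^T$, every learner has regret at least*
$$c\,\min\{\kappa^{2/\alpha}T^{-(2-2/\alpha)},\,T^{-1/2}\}$$
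*on some sequence of convex losses in $\mathcal L(\alpha,\kappa)$. This holds even if it sees each past loss in full.*

For $\alpha=2$, the bound $\Omega(\log T/T)$ is classical for the losses $(x-y_t)^2$ with $|y_t|\le1$ [26]. After scaling, these satisfy (Ł) on $[-2,2]$.

### 3.2 Effect of Non-Convexity

**Theorem 3.** *Let $1<\alpha\le4/3$. There are $\kappa_0,c>0$, depending only on $\alpha$, with the following property. Let $\kappa\ge\kappa_0$, $T\ge T_0(\alpha,\kappa)$ and $Q\ge1$. There is a set $\mathcal K$ of dimension $O(T^2\log(QT))$ on which every learner making at most $Q$ queries has regret at least*
$$c\,\kappa^{2/\alpha}T^{-(2-2/\alpha)}$$
*on some sequence in $\mathcal L(\alpha,\kappa)$.*

The construction runs in cycles. In each cycle, one coordinate of the minimizer follows a random walk, which costs the learner a constant. The walk must then be reset, but a predictable reset would let the learner win its loss back. We therefore reset it first in a region that the learner cannot find. Next we reveal that region and push the minimizers into it. Finally we reset the walk elsewhere, under a penalty that outweighs any gain.

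For $\alpha<4/3$ the domain is too small to hold one orthogonal displacement per cycle. Each new direction therefore switches off the penalties of all earlier ones. A dyadic choice of penalty weights keeps (Ł) valid at points that have fallen far behind.

### 3.3 Effect of Discarding Data

Call a learner *streaming* if it queries $f^t$ only during step $t$.

**Theorem 4.** *There are absolute constants $\kappa_0,c>0$ with the following property. Let $T\ge10$ and $Q\ge1$. On a ball of dimension $O(\log(QT))$, every streaming learner making at most $Q$ queries has regret at least $c$ on some sequence in $\mathcal L(2,\kappa_0)$.*

Online gradient descent is streaming, and its convergence gap is $O(T^{-1/2})$ on these sequences by [4]. Hence the gap does not control the regret. Theorems 2–4 are proved in Appendices B–D.

## 4 Concluding remarks

A Łojasiewicz inequality for the running average lets a network match offline training at the rate $T^{-(2-2/\alpha)}$, and no faster in high dimension. The exponent $4/3$ is the point below which non-convexity becomes costly. Access to past data is necessary for every exponent.

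Our algorithm needs to know $\alpha$ and $\kappa$. Condition (Ł) also excludes some objectives with active constraints, such as non-constant linear ones. The optimal rates in fixed dimension, with a bounded data buffer, or with a single message per step remain open.

# Supplementary File

## A Proof of Theorem 1

Fix $s$. Write $\zeta=\zeta_s$, and let $c$ be the mean of the points $c_i$ returned by Anchor($s$). Then $\|c_i-c\|\le\zeta D$.

**Lemma 1.** $\mathbb E\,\mathcal G(S^s,c)^2\le146\,\omega_s$.

*Proof.* Put $F=\bar F^s$ and $\varepsilon^2=\omega_s/s^2=(\kappa s)^{-2/\alpha}$, so that $\zeta\le\varepsilon$. Let $\bar y_\ell$ be the mean iterate, and define
$$\Gamma_\ell=\mathcal G(F,\bar y_\ell),\qquad h_\ell=\mathbb E F(\bar y_\ell)-\min F,\qquad e_i=D\|g_{i,\ell}-\nabla F(\bar y_\ell)\|.$$
Gossip error and disagreement between iterates contribute at most $\zeta(GD+\beta D^2)\le\zeta$ to $e_i$. The sampling noise in the network mean has second moment at most $G^2/(nb)$. Hence $\mathbb Ee_i^2\le2\zeta^2+2/(nb)\le4\varepsilon^2$.

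Averaging preserves the mean. By smoothness and the convexity of $\|\cdot\|^2$,
$$F(\bar y_{\ell+1})-F(\bar y_\ell)\le\frac1n\sum_i\Big(-\theta_{i,\ell}^2+\theta_{i,\ell}e_i+\tfrac12\theta_{i,\ell}^2\Big)\le\frac1n\sum_i\Big(-\tfrac14\theta_{i,\ell}^2+e_i^2\Big).$$
The choice of $v_{i,\ell}$ gives $\Gamma_\ell\le\theta_{i,\ell}+e_i+\zeta$, so $\theta_{i,\ell}^2\ge\Gamma_\ell^2/3-e_i^2-\zeta^2$. Therefore
$$h_{\ell+1}\le h_\ell-\tfrac1{12}\mathbb E\Gamma_\ell^2+6\varepsilon^2. \tag{2}$$

By (1), $\mathbb E\Gamma_\ell^2\ge\varepsilon^2(sh_\ell-1)$. Thus $h_{\ell+1}\le(1-\frac{\omega_s}{12s})h_\ell+\frac{73}{12}\varepsilon^2$. Since $h_0\le1$, the choice of $L$ gives $h_L\le74/s$.

Now sum (2) over $L\le\ell<2L$ and use $sL\ge12/\varepsilon^2$:
$$\frac1L\sum_{\ell=L}^{2L-1}\mathbb E\Gamma_\ell^2\le\frac{12h_L}{L}+72\varepsilon^2\le146\,\varepsilon^2.$$
Multiplying by $s^2$ proves the claim. ∎

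**Lemma 2.** *Let $a_1,\dots,a_k\in[-1,1]$ with $k\le w$. Put $A_j=a_1+\dots+a_j$ and $\eta_j=\operatorname{clip}(-A_{j-1}/(w+j))$. For every $\eta\in[0,1]$,*
$$\sum_{j\le k}\big(a_j\eta_j+\tfrac12\eta_j^2\big)\le\eta A_k+w\eta^2+\tfrac12 .$$

*Proof.* Let $\Phi_j=\min_{\eta\in[0,1]}\{\eta A_j+\frac{w+j}2\eta^2\}$, so $\Phi_0=0$. The point $\eta_j$ minimizes $\eta A_{j-1}+\frac{w+j}2\eta^2$ on $[0,1]$. By strong convexity, every $\eta\in[0,1]$ satisfies
$$\eta A_j+\tfrac{w+j}2\eta^2\ge\Phi_{j-1}+\tfrac12\eta_j^2+\tfrac{w+j}2(\eta-\eta_j)^2+a_j\eta\ge\Phi_{j-1}+\tfrac12\eta_j^2+a_j\eta_j-\tfrac1{2w}.$$
Minimize the left side, sum over $j$, and use $\Phi_k\le\eta A_k+w\eta^2$. ∎

**Lemma 3.** *Let $I=\{s+1,\dots,s'\}$ be a window, possibly truncated at $T$. Put $H=\sum_{t\in I}F^t$ and $\gamma=\mathcal G(H,c)$. Conditionally on the anchors,*
$$\mathbb E\sum_{t\in I}F^t(x_i^t)\le H(c)-\frac{\gamma^2}{8w}+\frac{\Lambda^2}4+6.$$

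*Proof.* The point $x_i^t$ is within $\zeta D$ of $c+\eta_i^t(v_i^t-c)$. Hence
$$F^t(x_i^t)\le F^t(c)+\eta_i^t\langle\nabla F^t(c),v_i^t-c\rangle+\tfrac12(\eta_i^t)^2+\zeta .$$
Let $\mathbb E_t$ denote expectation over the gradient estimates of step $t$. Then $D\|\mathbb E_tg_i^t-\nabla F^t(c)\|\le\zeta$. So every $u\in\mathcal K$ chosen before these estimates are drawn satisfies
$$\big|\mathbb E_t\langle g_i^t,u-c_i\rangle-\langle\nabla F^t(c),u-c\rangle\big|\le2\zeta. \tag{3}$$
Apply (3) with $u=v_i^t$, and then Lemma 2. For every fixed $\eta\in[0,1]$,
$$\mathbb E\sum_{t\in I}F^t(x_i^t)\le H(c)+3\zeta w+\eta\,\mathbb E\sum_{t\in I}a_i^t+w\eta^2+\tfrac12.$$

The vectors $g_i^t$ are computed at the anchors, so they do not depend on the oracle's randomness. Compare the oracle with the point $o$ that attains $\gamma$, and apply (3) with $u=o$. This gives
$$\mathbb E\sum_{t\in I}a_i^t\le-\gamma+2\zeta w+\Lambda\sqrt w.$$
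We have $\gamma\le w\le s$, so $\zeta w\le1$. Take $\eta=\gamma/(4w)$ and use $\eta\Lambda\sqrt w\le w\eta^2+\Lambda^2/4$. ∎

**Proof of Theorem 1.** Consider a window as in Lemma 3. We have $H(c)\le S^{s'}(c)-S_*^s$ and $\mathcal G(S^{s'},c)\le\mathcal G(S^s,c)+\gamma$. By (1) and $\omega_{s'}\ge\omega_s$,
$$H(c)\le S_*^{s'}-S_*^s+1+\frac{2\,\mathcal G(S^s,c)^2+2\gamma^2}{\omega_s}.$$
If $w\ge2$, then $w\le\omega_s/16$, so $2\gamma^2/\omega_s\le\gamma^2/(8w)$. If $w=1$, then $\gamma\le1$. In both cases Lemmas 1 and 3 give
$$\mathbb E\sum_{t\in I}F^t(x_i^t)\le S_*^{s'}-S_*^s+299+\frac{\Lambda^2}4+\frac2{\omega_s}. \tag{4}$$

Let $\Sigma=\sum_{t\le T}1/\omega_t$, which is at least $1$. A complete window contributes at least $w/\omega_{2s}\ge w/(2\omega_s)\ge1/64$ to $\Sigma$. So there are at most $1+64\Sigma$ windows. Sum (4) over them and add $F^1(x_0)\le S^1_*+1$. The minima telescope, and $T\mathcal R_i(T)\le C(1+\Lambda^2)\Sigma$. ∎

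## B Proof of Theorem 2

We use two conventions in all the lower bounds. First, we bound the expected regret on a random sequence, which yields a bad fixed sequence for each learner.

Second, we construct losses with $GD+\beta D^2\le C_1$ and
$$S^t(x)-S^t_*\le C_2\lambda\,t^{1-\alpha}\,\mathcal G(S^t,x)^\alpha, \tag{5}$$
where $C_1,C_2\ge1$ are constants and $\lambda\ge1$ is a parameter. After division by $C_1$, the sequence lies in $\mathcal L(\alpha,C_1C_2\lambda)$. We then take $\kappa_0=C_1C_2$ and $\lambda=\kappa/\kappa_0$.

It suffices to treat $\alpha\ge4/3$, since the instance for $\alpha=4/3$ and $\lambda=1$ also serves for smaller exponents. Let $\mathcal K$ be the ball of radius $3$ in $\mathbb R^T$, and let
$$r=\min\{\lambda^{2/\alpha}T^{2/\alpha-2},\,T^{-1/2}\}.$$
Draw independent uniform signs $\sigma_t$, and set
$$\mathcal C_t=\{x\in[-r,r]^T:x_j=r\sigma_j\text{ for }j\le t\},\qquad f^t(x)=\tfrac12\operatorname{dist}(x,\mathcal C_{t-1})^2-\sigma_tx_t.$$
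These losses are convex, with $\beta=1$ and $G=5$. The learner's expected loss is non-negative at every step, while the point $r\sigma$ has loss $-r$. So the regret is at least $r$.

It remains to prove (5). By symmetry, assume that all signs are $+1$. Fix $t$ and $x$, and put $g=\nabla S^t(x)$. The function $S^t$ is separable. One minimizer $x^*$ has $x_j^*=r+1/t$ for $j\le t$, and has $x_j^*$ equal to the projection of $x_j$ onto $[-r,r]$ for $j>t$. Since $\|x^*\|\le2$, the comparator $x^*-g/\|g\|$ shows that $\mathcal G(S^t,x)\ge\|g\|$.

Let $J=\{j\le t:x_j<r\}$. For $j\notin J$ we have $|x_j-x_j^*|=|g_j|/t$. For $j\in J$, put $u_j=\min\{r-x_j,2r\}$. Then
$$|g_j|=1+(t-j)u_j+t(-r-x_j)_+,\qquad|x_j-x_j^*|\le|g_j|/t+u_j.$$
By convexity, $S^t(x)-S^t_*\le\|g\|^2/t+Z$, where $Z=\sum_{j\in J}|g_j|u_j$.

Put $y=r\|g\|^2$ and suppose $J\neq\emptyset$. Since $|g_j|\ge1$ on $J$, we have $Z\le2y$. We can also split the sum according to whether $t-j<k$, which gives
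$$Z\le2r\sqrt k\,\|g\|+\|g\|^2/k.$$
The choice $k=\lceil(\|g\|/r)^{2/3}\rceil$ yields $Z\le4y^{2/3}$. As $2/3\le\alpha/2\le1$, the two bounds imply
$$Z\le4y^{\alpha/2}\le4\lambda t^{1-\alpha}\|g\|^\alpha.$$
Finally, $\|g\|\le5t$ gives $\|g\|^2/t\le5t^{1-\alpha}\|g\|^\alpha$. This proves (5) with $C_2=9$. ∎

## C Proof of Theorem 3

### Hidden directions

Split $\mathbb R^{Nd_0}$ into $N$ blocks. Let $a_j$ be supported on block $j$, with independent uniform entries $\pm d_0^{-1/2}$. The vectors $a_1,\dots,a_N$ are independent and orthonormal.

Give each $a_j$ a deterministic *release step*, possibly infinite. A point $x$ is *blind* at a given step if $|\langle a_j,x\rangle|<\delta$ for every $a_j$ not yet released.

**Lemma 4.** *Suppose that all queries and decisions satisfy $\|x\|\le R$. Suppose also that some rule answers the permitted queries correctly at blind points, using only released vectors and randomness independent of the $a_j$. Then all queries and decisions are blind, except with probability at most $2N(Q+T)\exp(-d_0\delta^2/(2R^2))$.*

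*Proof.* Run the learner against the rule. Each point it produces before the release of $a_j$ is independent of $a_j$. Hoeffding's inequality and a union bound give the stated probability for this run. If all its points are blind, then by induction it coincides with the true run. ∎

### The construction

In this appendix, $C$ and $c$ denote positive constants that depend only on $\alpha$. Set
$$R=\lceil\lambda^{-1/\alpha}T^{1-1/\alpha}\rceil,\qquad N=\Big\lfloor\frac{T}{4R^2}\Big\rfloor,\qquad\delta=\frac1{4\sqrt N},\qquad d_0=\lceil8T\ln(2T^2(Q+T))\rceil .$$
As $T\to\infty$ with $\lambda$ fixed, $R$ and $N$ tend to infinity, and
$$N^{1-1/\alpha}/R\le\lambda^{1/\alpha}R^{-2(1-1/\alpha)}\to0. \tag{6}$$
The domain is $\mathcal K=\{(x,z)\in\mathbb R^{Nd_0}\times\mathbb R:\|x\|\le R,\ |z|\le R\}$. Write $y_k=\langle a_k,x\rangle$.

*Time.* Put $\tau=t/(4R^2)$. For $1\le k\le N$, cycle $k$ is the period $k<\tau\le k+1$. It has four phases of $R^2$ steps each, and the last cycle is cut off at $T$. The ramp
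$$u_{k,j}=\operatorname{clip}\big(4(\tau-k)-j+1\big)$$
rises from $0$ to $1$ during phase $j$ of cycle $k$. We release $a_k$ at the first step of phase 3 of cycle $k$.

*Penalties.* Let $p(y)=1/(1+e^{-y})$, and note that $p(1/2)<5/8$. Let $\ell_k$ be the largest power of two that divides $k$. Define
$$Z_k=\sum_{j>k}(y_j-\delta)_+^2,\qquad e_k=\Big(\tfrac34u_{k,3}-p(y_k)-Z_k\Big)_+,$$
$$m_k=1+u_{k,4}+\ell_k^{1/\alpha}\operatorname{clip}\Big(\frac{\tau-k-1}{\ell_k}\Big),$$
$$A(x)=\sum_{k=1}^Nm_ke_k^3+\tau\sum_{k=1}^N(-y_k-1)_+^2 .$$
Every summand of $A$ is non-decreasing in $\tau$ and non-increasing in each $y_j$.

For a fixed value of $\ell_k$, the intervals $[k+1,k+1+\ell_k]$ are disjoint. Hence, for almost every $\tau$,
$$\sum_k\frac{dm_k}{d\tau}\le4+\sum_{j\ge0}2^{j(1/\alpha-1)}\le C. \tag{7}$$

*The walk.* In each cycle, a walk $\xi$ starts at $0$. During phase 1 it takes independent uniform steps $\pm1/(8R)$, and it is absorbed at $\pm1/4$. It is frozen after phase 1.

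Fix smooth functions $\psi,\chi:\mathbb R\to[0,1]$ as follows. The function $\psi$ is non-decreasing, equals $0$ on $(-\infty,1/4]$, and equals $1$ on $[1/2,\infty)$. The function $\chi$ equals $1$ on $[-2,2]$, vanishes outside $[-3,3]$, and has $|\chi'|\le2$. During cycle $k$, put
$$\chi_k=\psi(y_k)\chi(z),\qquad\mu(x,z)=\xi\,(1-u_{k,2}\chi_k)(1-u_{k,4}).$$
For $\tau\le1$, put $\mu=0$. Then $|\mu|\le1/4$ and $|\partial_z\mu|\le1/2$, and $\mu$ vanishes at the end of each complete cycle.

*The losses.* With $\epsilon=10^{-3}$, define
$$S^t(x,z)=A(x)+\tau(|z|-1)_+^2+\epsilon\min\{\tau,1\}\,(z-\mu)^2,\qquad f^t=S^t-S^{t-1}.$$
We have $S^0=0$ and $S^t\ge0$. The function $S^t$ vanishes at $x=2a_N$, $z=\mu(2a_N,0)$. Thus $S_*^t=0$ for all $t$.

### Regularity and the Łojasiewicz inequality

**Lemma 5.** *The losses satisfy $G\le C/R$ and $\beta\le C/R^2$. In particular, $GD+\beta D^2\le C$.*

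*Proof.* Each step increases $\tau$ by $1/(4R^2)$. The terms proportional to $\tau$ clearly obey both bounds.

The function $p(y_k)+Z_k$ has a $C$-Lipschitz gradient. Its squared gradient norm is at most $1/16+4Z_k$, which is at most $4$ wherever $e_k>0$. So $e_k^2$ and $e_k^3$ have gradients that are bounded by $C$ and are $C$-Lipschitz. The $\tau$-derivative of $\sum_km_ke_k^3$ is a combination of these functions. Its coefficients sum to at most $C$, by (7) and because $m_k=1$ while $u_{k,3}$ varies.

In phase 1, the increment of $(z-\mu)^2$ is affine in $z$, with slope at most $1/(4R)$. In the other phases, $(z-\mu)^2-z^2$ is a combination of $1$, $z$, $z\chi_k$, $\chi_k$ and $\chi_k^2$. These functions have bounded first and second derivatives, and their coefficients are $C$-Lipschitz in $\tau$. ∎

**Lemma 6.** *Let $\tau\ge1$ and $B=\sum_km_ke_k^2$. Then $\|\nabla A\|\ge c\min\{B,B^{1/\alpha}\}$.*

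*Proof.* All summands of $A$ are non-increasing in each $y_j$, so their partial derivatives do not cancel. This gives two bounds. The first is
$$|\partial A/\partial y_k|\ge3m_ke_k^2\,p'(y_k)+2\tau(-y_k-1)_+\ge c\,m_ke_k^2. \tag{8}$$
Indeed, $e_k>0$ forces $y_k<\ln3$. Then either $y_k\ge-2$ and $p'(y_k)\ge c$, or the second term is at least $2\tau$, while $m_k\le3\tau$.

The second bound comes from the coordinates $j>k_0$. For every $k_0$,
$$\|\nabla A\|\ge6\sqrt{Z_{k_0}}\sum_{k\le k_0}m_ke_k^2. \tag{9}$$

Assume $B>0$. Choose a median index $k_0\le\tau$, so that the terms with $k\le k_0$ and those with $k\ge k_0$ each contribute at least $B/2$ to $B$. Put $h=\lfloor\tau\rfloor-k_0$. There are three cases.

- If $Z_{k_0}\ge1/16$, then (9) gives $\|\nabla A\|\ge3B/4$.

- If $h\le3$, then at most four indices $k\ge k_0$ have $e_k>0$. One of them contributes at least $B/8$, and (8) gives $\|\nabla A\|\ge cB$.

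- Otherwise $Z_{k_0}<1/16$ and $h\ge4$. All weights with $k\ge k_0$ were equal to $1$ at time $k_0$, so (7) gives
$$B/2\le\sum_{k_0\le k\le\tau}m_k\le Ch.$$
Choose a power of two $\ell\in(h/8,h/4]$, and an odd multiple $k$ of $\ell$ in $(k_0,k_0+2\ell]$. Then $\ell_k=\ell$ and $k+1+\ell\le\tau$. Hence $m_k\ge\ell^{1/\alpha}$ and $u_{k,3}=1$. Since $Z_{k_0}<1/16$, we have $y_k<1/2$ and $Z_k<1/16$, so $e_k\ge1/16$. Now (8) gives $\|\nabla A\|\ge ch^{1/\alpha}\ge cB^{1/\alpha}$. ∎

**Lemma 7.** *For $T$ large enough, every realization of the construction satisfies (5).*

*Proof.* Put $g=\mathcal G(S^t,(x,z))/R$. We show that
$$S^t(x,z)\le C(g^\alpha+g^2/\tau). \tag{10}$$
This implies (5), because $R^{-\alpha}\le\lambda t^{1-\alpha}$, $g^2/\tau=4\mathcal G^2/t$, and $\mathcal G\le Ct$ by Lemma 5.

The gap is the sum of the two non-negative terms
$$\mathcal G_x=R\|\nabla_xS^t\|+\langle\nabla_xS^t,x\rangle,\qquad\mathcal G_z=R|\partial_zS^t|+z\,\partial_zS^t.$$
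For $\tau\le1$, all $e_k$ vanish and $\mu=0$. Then $g\ge\|\nabla S^t\|$ and $S^t\le C\|\nabla S^t\|^2/\tau$, which proves (10). From now on let $\tau\ge1$.

*The terms involving $z$.* We have
$$\partial_zS^t=2\tau(|z|-1)_+\operatorname{sign}z+2\epsilon(z-\mu)(1-\partial_z\mu).$$
When $|z|\ge1$, both terms have the sign of $z$. Hence $\mathcal G_z\ge(R-1)|\partial_zS^t|$ and
$$\tau(|z|-1)_++|z-\mu|\le Cg. \tag{11}$$
It follows that $\tau(|z|-1)_+^2\le Cg^2/\tau$. If $|z|\le2$, then $(z-\mu)^2\le C|z-\mu|^\alpha\le Cg^\alpha$. If $|z|>2$, then $(z-\mu)^2\le C(|z|-1)^2\le Cg^2/\tau$.

*The term $A$.* When $e_k>0$ we have $Z_k<1$, so
$$\langle\nabla(p(y_k)+Z_k),x\rangle\le y_kp'(y_k)+2Z_k+2\delta\sqrt{NZ_k}\le C.$$
The second sum in $A$ contributes non-negatively to $\langle\nabla A,x\rangle$. Therefore $\langle\nabla A,x\rangle\ge-CB$.

By (7), $B\le CN$. Lemma 6 then gives $B\le CN^{1-1/\alpha}\|\nabla A\|$. By (6), for large $T$,
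$$\tfrac R2\|\nabla A\|\le R\|\nabla A\|+\langle\nabla A,x\rangle\le\mathcal G_x+2R\|\nabla_xS^t-\nabla A\|.$$
The last norm is at most $C|z-\mu|$. So (11) gives $\|\nabla A\|\le Cg$.

Finally, $e_k\le\min\{1,\sqrt B\}$ and $\alpha\le3/2$. By Lemma 6,
$$\sum_km_ke_k^3\le\min\{B,B^{3/2}\}\le C\|\nabla A\|^\alpha.$$
By (8), the second sum in $A$ is at most $\|\nabla A\|^2/(4\tau)$. This proves (10). ∎

### The regret

**Proof of Theorem 3.** Near a blind point, replacing the unreleased vectors by $0$ changes none of the losses received so far. Lemma 4 therefore applies. Since $\delta^2/(2R^2)\ge1/(8T)$, all decisions are blind with probability at least $1-1/T$.

The terms $A$ and $\tau(|z|-1)_+^2$ never decrease in time, and all losses with $\tau\le1$ are non-negative. Consider the phases of cycle $k$.

*Phase 1.* The next step of the walk is independent of the learner's decision. Until absorption, the conditional expected loss at any point is at least $\epsilon/(64R^2)$. By Kolmogorov's inequality, absorption has probability at most $1/4$. So the phase costs at least $3\epsilon/256$ in expectation.

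*Phase 2.* The vector $a_k$ is not yet released. At a blind point $\chi_k=0$, so $\mu$ does not change and the loss is non-negative.

*Phase 3.* The function $\mu$ does not change anywhere, so the loss is non-negative.

*Phase 4.* In one step, $\epsilon(z-\mu)^2$ decreases by at most
$$\epsilon\,(1-\chi_k)\,\frac{2|z|+1/2}{4R^2}. \tag{12}$$
If $|z|\ge2$, this is less than the increment $(|z|-1)^2/(4R^2)$ of the term $\tau(|z|-1)_+^2$. If $|z|<2$ and $\chi_k<1$, then $y_k<1/2$. At a blind point we also have $Z_k=0$, so $e_k\ge1/8$. Then $m_ke_k^3$ increases by at least $1/(512R^2)$, which again exceeds (12). Thus the loss at every blind point is non-negative.

In phases 2 and 4 the loss is at least $-1$ everywhere. Non-blind decisions therefore lower the expected total loss by at most $1$. There are $N-1$ complete cycles and $S_*^T=0$, so the regret is at least
$$\frac1T\Big(\frac{3\epsilon}{256}(N-1)-1\Big)\ge\frac c{R^2}\ge c\,\lambda^{2/\alpha}T^{2/\alpha-2}$$
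for large $T$. Lemmas 5 and 7, with the rescaling in Appendix B, complete the proof. ∎

## D Proof of Theorem 4

Use two hidden vectors $a_1,a_2$, write $y_j=\langle a_j,x\rangle$, and let $\mathcal K$ be the ball of radius $3$. With $\psi$ as in Appendix C, define
$$\phi_u(x)=\tfrac12\|x\|^2-\epsilon\,\psi(y_1)\,y_2-u\,y_1,\qquad0\le u\le1.$$
Choose an absolute constant $\epsilon\in(0,1/2)$ so small that every $\phi_u$ is $\frac12$-strongly convex on $\mathcal K$. Since $\|\nabla\phi_u(0)\|\le1$, its minimizer has norm at most $2$. As in Appendix B, the gap then dominates the gradient norm, so
$$\phi_u(x)-\min\phi_u\le\|\nabla\phi_u(x)\|^2\le\mathcal G(\phi_u,x)^2. \tag{13}$$
The minimizer of $\phi_1$ is $x^*=a_1+\epsilon a_2$. Put $k=\lfloor T/10\rfloor$ and
$$f^t=\begin{cases}\phi_0,&t\le k,\\ -y_1,&k<t\le2k,\\ \psi\big(16(\phi_1-\phi_1(x^*))/\epsilon^2\big),&t>2k.\end{cases}$$
For these losses, $G$ and $\beta$ are absolute constants.

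*Condition (Ł).* For $t\le2k$, the average $\bar F^t$ is a multiple of some $\phi_u$ by a factor in $[1/2,1]$, so (13) applies. For $t>2k$, the gradient $\nabla S^t$ is a multiple of $\nabla\phi_1$ by a factor at least $k$, and $x^*$ minimizes $S^t$. Since $\psi(y)\le4y$ for $y\ge0$,
$$S^t(x)-S^t_*\le Ct\,(\phi_1(x)-\phi_1(x^*))\le\frac{Ct}{k^2}\,\mathcal G(S^t,x)^2\le\frac{C'}t\,\mathcal G(S^t,x)^2.$$
Thus (5) holds with $\alpha=2$ and $\lambda=1$.

*The regret.* Release $a_1$ at step $k+1$, never release $a_2$, and take $\delta=\epsilon/2$. If $|y_2|<\epsilon/2$, strong convexity gives $\phi_1(x)-\phi_1(x^*)\ge\epsilon^2/16$. So, near a blind point, the current loss in the three periods equals $\frac12\|x\|^2$, $-y_1$ and $1$, respectively.

A streaming learner can query only the current loss, so Lemma 4 applies. With $d_0=O(\log(QT))$, all decisions are blind with probability at least $3/4$. The losses are non-negative in the first and third periods, and at least $-3$ in the second. The learner's expected total loss is therefore at least
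$$\tfrac34(T-2k)-3k\ge0.3\,T.$$
On the other hand, $S_*^T=k\,\phi_1(x^*)\le0$. Rescaling proves the theorem. ∎
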